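# Bounding Welfare Effects in a Nonparametric Choice Model: Utility Maximization versus Weak Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what discrete price variation reveals about average willingness to pay in a nonparametric, nonseparable model of multinomial choice. Kamat and Norris bound this parameter using one implication of the model, weak substitutes. We show that this relaxation can lose essentially all of the model's information, and that its bounds cannot be efficiently approximated. With $J$ alternatives and $K$ observed price vectors, the sharp bounds under the full model solve network flow programs with $O(2^K KJ^2)$ variables. There are data on which these bounds collapse to a point while the weak substitutes bounds cover all but an exponentially small part of the logical range. Moreover, even when $K\le\log_2J$, it is EXP-hard to tell whether the weak substitutes bounds are a single point or nearly the whole range. Every polynomial-time method that is valid under weak substitutes is therefore nearly vacuous on some data that point identify the parameter under that same assumption. This conclusion requires no unproven hypothesis.

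## 1 Introduction

Evaluations of price subsidies, such as school voucher lotteries, record choices at a small number of price vectors. Average willingness to pay for a subsidy depends on demand at many other prices, so without functional forms it can usually only be bounded. Kamat and Norris (2020), henceforth KN, develop such bounds for multinomial choice with unrestricted heterogeneity and income effects. They begin with utility maximization and keep one of its implications, weak substitutes: raising a price does not lower the demand for any other alternative. They then reduce the identified set to two linear programs.

Their analysis leaves two questions. First, the bounds are sharp relative to weak substitutes, which need not exhaust the information in the utility model. Second, the programs are enormous. With about 70 schools they have about $10^{69}$ variables, so KN report outer bounds or add further restrictions. One might expect the shape restriction to be the manageable part of the model, and good outer bounds to recover most of its content. We show that both expectations fail.

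Our first contribution is to compute the sharp bounds under utility maximization itself. With $J$ alternatives and $K$ observed price vectors, the programs have size quadratic in $J$ and singly exponential in $K$. They have polynomial size in both when the observed vectors are ordered, as in an experiment with any number of voucher amounts. They also cover changes in which some prices rise and others fall, a case KN leave for future work.

Our second contribution is to show how much information the relaxation can discard. Normalize the subsidy to one, so that willingness to pay lies in $[0,1]$. We construct data for which utility maximization identifies its average to be zero, while the weak substitutes bounds are $[0,1-2^{-\Omega(K)}]$.

Our third and main contribution is to show that the weak substitutes bounds cannot be approximated. For $K\le\log_2J$, it takes exponential time to distinguish data on which the identified set is $\{0\}$ from data on which it contains $[0,1-J^{-1/3}]$. Exact computation takes exponential time even when the data come from quasilinear consumers. In the same regime, the bounds under utility maximization are computed in polynomial time. The weaker assumption is thus provably much harder to use than the model it replaces.

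The negative results concern worst cases and treat population shares as known exactly. They do not say that a particular application, such as that of KN with two price vectors, is hard or loses information.

After discussing the literature, we set up the model and compute its identified set in Section 2. Section 3 compares this set with the one under weak substitutes, and Section 4 concludes. Constructions and proofs are in the Supplementary Appendix.

### 1.1 Related Literature

Bhattacharya (2015, 2018) expresses willingness to pay in terms of demand. Bhattacharya (2021) shows that monotonicity conditions capture the empirical content of binary choice. With more alternatives, monotonicity has been known to be weaker than random utility since Block and Marschak (1960), and our example in Section 3.1 violates one of their inequalities. The new step is to turn such a violation into a nearly total loss of information about welfare. The term weak substitutes follows Berry, Gandhi and Haile (2013).

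Counterfactual bounds based on rational choice types are developed by Kitamura and Stoye (2018, 2019) and, under quasilinearity, by Tebaldi, Torgovitsky and Yang (2023). Our network ranks price vectors, as in Deb et al. (2023). Representing random utility by flows is due to Fiorini (2004). The closest construction is that of Chang, Saito and Zhu (2026a,b), who use flows on subsets of budgets to test rationality. We adapt their idea to priced alternatives and determine which values of willingness to pay each path permits.

Hardness results for revealed preference include Echenique (2014), Smeulders, Cherchye and De Rock (2021) and Chang, Saito and Zhu (2026a). These establish NP-hardness of testing a model or projecting onto it. Our result concerns approximating an identified set, and it gives an unconditional lower bound. The proof uses alternating machines (Chandra, Kozen and Stockmeyer, 1981), the encoding of logical gates by linear inequalities (Dobkin, Lipton and Reiss, 1979), and small families of strings that display all local patterns (Kleitman and Spencer, 1973).

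## 2 Baseline Identification Analysis

### 2.1 Model

Let $\mathcal J$ be a set of $J$ alternatives. Individual $i$ obtains utility $V_{ij}(p_j)=U_{ij}(Y_i-p_j)$ from alternative $j$ at price $p_j$, where $Y_i$ is income. Each $V_{ij}:\mathbf R\to\mathbf R$ is continuous and strictly decreasing. Write $W_i(p)=\max_jV_{ij}(p_j)$. The data consist of exogenous price vectors $p^1,\dots,p^K$ and the population share vectors $s^1,\dots,s^K$ observed at them.

**Assumption U** (Utility maximization). For every $k$, the maximizer of $V_{ij}(p^k_j)$ over $j$ is almost surely unique, and it equals $j$ with probability $s^k_j$.

The distribution of utility functions is otherwise unrestricted. We call a population *quasilinear* if $V_{ij}(p_j)=v_{ij}-p_j$.

A *demand* is a function $q$ from $\mathbf R^J$ to the probability vectors on $\mathcal J$. For $X\subseteq\mathcal J$, write $q_X=\sum_{j\in X}q_j$. KN use the following restriction.

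**Assumption B** (Weak substitutes). No $q_j$ decreases when the price of another alternative increases.

A demand is *admissible* if it satisfies Assumption B and $q(p^k)=s^k$ for all $k$. With ties broken in a fixed order, every population satisfying Assumption U generates an admissible demand.

### 2.2 Parameter of Interest

Willingness to pay for a change from $p^a$ to $p^b$ is the unique $B_i$ solving
$$W_i(p^a)=W_i(p^b+B_i\mathbf 1).$$
For $p^b\le p^a$, Proposition 1 of KN, which builds on Bhattacharya (2018), writes $E[B_i]$ as
$$\theta(q)=\int_0^\infty\sum_{j:\,p^a_j-p^b_j>t}q_j\big(\min\{p^a,p^b+t\mathbf 1\}\big)\,dt .$$
A *unit subsidy* on $\mathcal S\subset\mathcal J$ has $p^a=p^b+\mathbf 1_{\mathcal S}$, where $\mathbf 1_{\mathcal S}$ is the indicator vector of $\mathcal S$. In this case
$$\theta(q)=\int_0^1q_{\mathcal S}(p^b+t\mathbf 1_{\mathcal S})\,dt\in[0,1].\tag{1}$$

### 2.3 Identified Sets

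Let $\Theta_U$ be the set of values of $E[B_i]$ over populations satisfying Assumption U. Let $\Theta_B$ be the set of values of $\theta(q)$ over admissible demands. Both are convex, since populations and demands can be mixed. The set $\Theta_B$ is the one characterized in Proposition 2 of KN. They restrict some prices to equal zero, which does not affect $\Theta_B$ when those prices never vary.

### 2.4 Computing the Identified Set under Utility Maximization

Put $p^0=p^a$. For nonempty $S\subseteq\{0,\dots,K\}$, define
$$\pi_j(S)=\min_{k\in S}p^k_j,\qquad \mathcal K_j(S)=\{k\in S:p^k_j=\pi_j(S)\}.$$
Suppose an individual could buy any alternative at its lowest price in $S$ and would pick $j$. She then picks $j$ at every vector in $\mathcal K_j(S)$. Removing these vectors and repeating traces out all her choices.

Accordingly, let an arc $(S,j)$ lead from node $S$ to node $S\setminus\mathcal K_j(S)$. The source is $\{0,\dots,K\}$ and the sink is $\emptyset$. We keep only the nodes reachable from the source. For each $t$ in $\mathcal T=\{p^k_j-p^b_j:0\le k\le K,\ j\in\mathcal J\}$, let $\mathcal N_t$ be the network of arcs that satisfy
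$$\pi_j(S)-p^b_j\le t\ \text{ if }0\in S,\qquad t\le\max_m\{\pi_m(S)-p^b_m\}\ \text{ if }0\in\mathcal K_j(S).\tag{2}$$
Consider nonnegative source-to-sink flows $\phi_t$ on $\mathcal N_t$, with values $\lambda_t$, such that
$$\sum_t\lambda_t=1,\qquad\sum_t\ \sum_{S:\,k\in\mathcal K_j(S)}\phi_t(S,j)=s^k_j\quad\text{for all }k\ge1,\ j\in\mathcal J.\tag{3}$$

**Proposition 1.** *Let $p^a$ and $p^b$ be arbitrary. The set $\Theta_U$ is nonempty if and only if (3) is feasible. It is then an interval whose infimum and supremum are the minimum and maximum of $\sum_tt\lambda_t$ subject to (3). If the observed price vectors can be divided into $w$ coordinatewise ordered chains, the number of flow variables is at most*
$$J^2(K+1)\min\{2^{K+1},\,2(K+1)^w\}.$$

To understand (2), note that offers ranked above the best one at $p^a$ bound willingness to pay from below. Offers ranked below it bound willingness to pay from above. The proposition shows that there are no other restrictions. For the design studied by KN, the programs have on the order of $10^5$ variables or fewer.

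## 3 Comparison to Weak Substitutes

### 3.1 Information

**Proposition 2.** *For every $R\ge1$, there are data generated by a quasilinear population, with $J=4R+5$ and $K=2R+3$, and a unit subsidy such that*
$$\Theta_U=\{0\},\qquad\Theta_B=\Big[0,\ \frac{2^R-1}{2^R+1}\Big].$$

With 37 alternatives and 19 price vectors, for example, weak substitutes leaves more than 99% of the logical range while the model identifies a point.

The construction starts with four alternatives, $1,2,n_0,h_0$, of which the last two are free. At each of three price vectors the population splits equally between two alternatives:

| $(p_1,p_2)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|
| Chosen | $1,\ 2$ | $1,\ n_0$ | $n_0,\ h_0$ |

Utility maximization implies that nobody chooses $n_0$ at $(1,0)$, whereas weak substitutes allows half of the population to do so. We then attach further cohorts of consumers. Each cohort's behavior is ambiguous only to the extent that the behavior of its predecessors is. Two extra observations double the ambiguous mass, until it makes up almost the whole population.

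### 3.2 Computation

Prices and shares are now rational numbers written in binary, and $N$ denotes input length. Algorithms are deterministic. The class EXP consists of the sets of strings whose membership can be decided in time exponential in a polynomial of the input length. The programs of KN can be solved within such time.

**Proposition 3.** *For every $L\in\mathrm{EXP}$, there are two polynomial-time maps from strings $\omega$ to data and a unit subsidy, both with $K\le\log_2J$, that have the following properties.*

*(i) Under the first map, all observed prices are 0 or 1, and*
$$\omega\in L\ \Longrightarrow\ \Theta_B=\{0\},\qquad\omega\notin L\ \Longrightarrow\ \Theta_B\supseteq[0,\,1-J^{-1/3}].$$

*(ii) Under the second map, the data are generated by a quasilinear population, and $\inf\Theta_B=1-1/K$ if and only if $\omega\notin L$.*

Since EXP contains problems that provably need exponential time, we obtain an unconditional lower bound.

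**Corollary 1.** *There is $c>0$ such that the following hold for problems with $K\le\log_2J$.*

*(i) Suppose an algorithm runs in time $O(2^{N^c})$ and always returns an interval containing $\Theta_B$. On infinitely many problems with $\Theta_B=\{0\}$, its interval contains $[0,1-J^{-1/3}]$.*

*(ii) No algorithm running in time $O(2^{N^c})$ computes $\inf\Theta_B$, even for data from quasilinear populations. The endpoints of $\Theta_U$ can be computed in polynomial time.*

*The negative statements also hold for running time $2^{2^{o(K)}}N^{O(1)}$.*

Part (i) applies to the sub-programs of KN and to every efficient refinement of them that is valid under Assumption B alone. The last statement shows that any algorithm polynomial in $J$ must be doubly exponential in $K$. Under utility maximization, a single exponential suffices.

The reason is that weak substitutes constrains demand at all the coordinatewise maxima and minima that can be built from the observed vectors. A logarithmic number of observations can generate exponentially many such vectors. We choose the data so that these vectors represent the configurations of a machine, and so that the constraints carry out its computation. The outcome determines whether a small mass of consumers is ambiguous. The construction behind Proposition 2 then magnifies this mass.

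## 4 Conclusion

For welfare analysis with discrete price variation, the full utility model can be both more informative and easier to use than weak substitutes. Its sharp bounds are computable when the observed price vectors are few or ordered. The weak substitutes bounds admit no efficient nontrivial approximation in the worst case, even with logarithmically many price vectors.

We leave two questions open. The data in Proposition 3(i) satisfy Assumption B but need not satisfy Assumption U, and we do not know whether the same gap is hard for data that do. We also do not study how sampling error changes the comparison.

---

# Supplementary Appendix

We use two consequences of Assumption B repeatedly. For $p\le p'$,
$$q_X(p)\le q_X(p')\ \text{ if $p,p'$ agree on }X,\qquad q_X(p)\ge q_X(p')\ \text{ if they agree outside }X.\tag{S.1}$$
In particular, $\theta(q)\le q_{\mathcal S}(p^b)$ for a unit subsidy. A demand satisfying Assumption B on $\{0,1\}^J$ extends to $\mathbf R^J$ by rounding prices below 1 to 0 and all other prices to 1.

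An alternative is *on offer* if its price is below 1. The owner of a *list* chooses the first listed alternative on offer, or the last listed alternative if none is on offer. Such choices satisfy Assumption B.

## S.1 Amplifying a Small Ambiguity

Consider data with prices in $\{0,1\}^J$ that include the zero price vector. A *probe* consists of a vector $p^*\in\{0,1\}^J$, a share vector $s^*$, a number $\gamma\in(0,1]$ and two alternatives $n_0,h_0$. These alternatives must have price zero at $p^*$ and in every observation, and some admissible demand must have $q(p^*)=s^*$. The probe is *open* if some admissible demand has
$$q(p^*)=s^*+\gamma(\mathbf 1_{n_0}-\mathbf 1_{h_0}).$$

**Lemma 1.** *Given a probe and $R\ge1$, let $Z=1+\gamma(2^R-1)$. One can construct, in time polynomial in the input and $R$, amplified data with binary prices, a unit subsidy, and an extension $P_1$ of $p^*$. The amplified data have $4R+1$ more alternatives and $2R$ more observations, and they satisfy the following.*

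*(a) $0\in\Theta_B$. If the probe is open, then $[0,1-1/Z]\subseteq\Theta_B$.*

*(b) Every admissible $q'$ satisfies $Zq'_{\mathcal S}(p^b)\le(2^R-1)\big(Zq'_{n_0}(P_1)-s^*_{n_0}\big)$.*

*(c) For every admissible $q'$, some $q$ admissible for the original data has $q_{n_0}(p^*)=Zq'_{n_0}(P_1)$.*

*Proof.* Add an alternative $o$, always priced at zero, and alternatives $h_t,n_t,d_t,e_t$ for $t=1,\dots,R$. Extend the old price vectors by giving these last $4R$ alternatives price 1. Let $P_1$ be the extension of $p^*$, and define:

- $P_{t+1}$ is $P_t$ with the prices of $h_t,n_t$ set to 0.
- $A_t$ is $P_{t+1}$ with the price of $e_t$ set to 0 and those of $h_0,\dots,h_{t-1}$ set to 1.
- $C_t$ is $P_{t+1}$ with the price of $d_t$ set to 0 and those of $n_0,\dots,n_{t-1}$ set to 1.

The new observations are at the vectors $A_t$ and $C_t$. The subsidy has $p^b=P_{R+1}$ and $\mathcal S=\{n_1,\dots,n_R\}$.

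We define two versions of a demand with total mass $Z$. Version 0 uses an admissible $q$ with $q(p^*)=s^*$. Version 1, defined when the probe is open, uses the $q$ that shows it is open.

In both versions, a unit mass follows $q$ evaluated with the prices of $n_0,h_0$ held at zero, with two changes. The mass $q_{n_0}$ is allocated by the list $(n_0,h_R,\dots,h_1,o)$. The mass $q_{h_0}$ is allocated by the list $(d_R,\dots,d_1,h_0,n_0,o)$. Both masses are nondecreasing in every price, so Assumption B is preserved.

In addition, cohort $r=1,\dots,R$ has mass $m_r=\gamma2^{r-1}$ and uses the list
$$(d_R,\dots,d_{r+1},e_r,h_r,n_r,o)\ \text{ in version 0},\qquad(e_r,d_r,n_r,h_R,\dots,h_{r+1},o)\ \text{ in version 1}.$$

Define the amplified data by version 0, divided by $Z$. At the old observations the cohorts choose $o$, and the two versions agree. At the new observations, the choices are as follows.

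| | $A_t$, both versions | $C_t$, version 0 | $C_t$, version 1 |
|---|---|---|---|
| Mass $q_{n_0}(p^*)$ | $n_0$ | $h_t$ | $h_t$ |
| Mass $q_{h_0}(p^*)$ | $n_0$ | $d_t$ | $d_t$ |
| Cohorts $r<t$ | $n_r$ | $d_t$ | $h_t$ |
| Cohort $t$ | $e_t$ | $h_t$ | $d_t$ |
| Cohorts $r>t$ | $o$ | $o$ | $o$ |

Every other old alternative $j$ has mass $s^*_j$. Since $m_t=\gamma+\sum_{r<t}m_r$, both versions give $h_t$ the mass $s^*_{n_0}+m_t$ at $C_t$, and both give $d_t$ the mass $s^*_{h_0}+m_t-\gamma$. They also agree at $A_t$. Hence both fit the amplified data, which can be computed from the original data and the probe.

Along the integral in (1), cohort $r$ chooses $h_r$ in version 0 and $n_r$ in version 1. The resulting values of $\theta$ are $0$ and $1-1/Z$. Convexity proves (a).

For (b), put $Q=Zq'$, $E_t=\{n_0,\dots,n_{t-1}\}$, $x_t=Q_{E_t}(P_t)-s^*_{n_0}$ and $\mu_t=\sum_{r\ge t}m_r$.

Let $Y=\{h_t,n_t,e_t,o\}$. To go from $P_{t+1}$ to $A_t$, we lower one price in $Y$ and then raise prices outside $Y$. By (S.1),
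$$Q_Y(P_{t+1})\le Q_Y(A_t)=\mu_t.$$
Let $X=E_t\cup\{h_t,o\}$. To go from $P_{t+1}$ to $C_t$, we lower one price outside $X$ and then raise prices in $X$. Hence
$$Q_X(P_{t+1})\ge Q_X(C_t)=s^*_{n_0}+\mu_t.$$
Also $Q_{E_t}(P_{t+1})\le Q_{E_t}(P_t)=s^*_{n_0}+x_t$. The last two inequalities give $Q_{\{h_t,o\}}(P_{t+1})\ge\mu_t-x_t$. The first then gives $Q_{n_t}(P_{t+1})\le x_t$, so that $x_{t+1}\le2x_t$. Therefore
$$Q_{\mathcal S}(p^b)\le\sum_{t=1}^RQ_{n_t}(P_{t+1})\le(2^R-1)x_1.$$

For (c), restrict $Q$ to extensions of old binary price vectors. The total mass on new alternatives is nondecreasing in the old prices. It equals $Z-1$ at every old observation, including the zero vector. Add its excess over $Z-1$ to the mass of $h_0$, and delete the new alternatives. The result is the required $q$. ∎

## S.2 Encoding a Computation in a Probe

### S.2.1 Determining Demand from Few Observations

Let $\nu\ge4$. Call $\mathcal C\subseteq\{0,1\}^\nu$ *covering* if its strings display every pattern on every four coordinates.

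A covering set of size $O(\log\nu)$ can be found in polynomial time. A random string displays each of the at most $16\nu^4$ patterns with probability $1/16$. By fixing its bits one at a time without lowering the conditional expectation, we find a string that displays at least $1/16$ of the patterns still missing. We repeat until none is missing.

**Lemma 2.** *Let the prices $\xi$ of $\nu$ alternatives, called controls, range over $\{0,1\}^\nu$, with all other prices fixed. Let $\bar q(\xi)$ be share vectors such that each $\bar q_j$ depends only on a set $D_j$ of at most two coordinates, where $j\in D_j$ if $j$ is a control. If $q$ satisfies Assumption B and equals $\bar q$ on a covering set, then it equals $\bar q$ at every $\xi$.*

*Proof.* Fix $\xi$ and $j$. Let $\xi^+$ equal $\xi$ on $D_j$ and 1 elsewhere. For any alternative $m$, some $\zeta$ in the covering set agrees with $\xi^+$ on $D_j\cup D_m$. Then $\zeta\le\xi^+$, and the price of $m$ is the same at both. Thus
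$$q_m(\xi^+)\ge q_m(\zeta)=\bar q_m(\zeta)=\bar q_m(\xi^+).$$
Both sides sum to one over $m$, so equality holds for every $m$. Hence $q_j(\xi)\le q_j(\xi^+)=\bar q_j(\xi)$. This holds for all $j$, and summing again gives equality. ∎

### S.2.2 Imposing Constraints on Monotone Functions

Write $|\xi|=\sum_i\xi_i$. For a multilinear polynomial $c$, let $\|c\|$ be the sum of the absolute values of its coefficients. Call $c$ *simple* if it is a constant plus a sum of *terms*, each a nonnegative integer multiple of some $\xi_i$, $\xi_i\xi_{i'}$ or $\max\{\xi_i,\xi_{i'}\}$. The identity $-\xi_i\xi_{i'}=\max\{\xi_i,\xi_{i'}\}-\xi_i-\xi_{i'}$ shows that, for integer polynomials of degree at most two,
$$c+M|\xi|\ \text{ is simple for every integer }M\ge\|c\|.\tag{S.2}$$

A *system* consists of a set $G$ of at most 13 *signals*, a positive integer $\beta$, and constraints $\ell$. Each constraint has a nonempty group $G_\ell\subseteq G$, a simple total $c_\ell$ given with its terms, and a type $\tau_\ell\in\{0,1\}$. We call type 0 *lower* and type 1 *upper*. Constraints of the same type have distinct groups.

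A *witness* is a family of nondecreasing functions $F^0_g\le F^1_g$ from $\{0,1\}^\nu$ to $[0,\beta]$ such that
$$\sum_{g\in G_\ell}F^{\tau_\ell}_g=c_\ell\quad\text{for all }\ell.$$

**Lemma 3.** *Let $\bar F$ be a witness that can be evaluated in polynomial time. In time polynomial in $\nu$, $\beta$ and $\max_\ell\|c_\ell\|$, one can construct data with $O(\log\nu)$ binary price vectors, including zero, and a polynomially bounded integer $\Omega$. The signals are among the alternatives and always have price zero. There are explicit binary price vectors $p(\xi)$ for which the following hold.*

*(a) Each witness $F$ that agrees with $\bar F$ at $\xi=\mathbf 0$ and $\xi=\mathbf 1$ yields an admissible demand with $\Omega q_g(p(\xi))=F^0_g(\xi)$ for $g\in G$. The other shares at $p(\xi)$ are computable in polynomial time from $\xi$ and $\sum_gF^0_g(\xi)$.*

*(b) For every admissible demand, the functions $F_g(\xi)=\Omega q_g(p(\xi))$ are nondecreasing. The sum $\sum_{g\in G_\ell}F_g$ is at least $c_\ell$ for lower constraints and at most $c_\ell$ for upper constraints.*

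*Proof.* **Alternatives.** Put $M=|G|\beta+\max_\ell\|c_\ell\|$, so that each $M|\xi|-c_\ell$ is simple. There are $\nu$ controls, with prices $\xi$. There are also $2|G|+1$ *switches*, whose binary prices we write as a *layer* $z=(\Gamma,\Gamma',\tau)$, with $\Gamma,\Gamma'\subseteq G$ and $\tau\in\{0,1\}$.

All remaining alternatives have price zero. They are the signals, one *residual*, and the following fillers. Each constraint $\ell$ has a *plus-filler* for every term of $c_\ell$ and a *minus-filler* for every term of $M|\xi|-c_\ell$.

Give each constraint a test layer $z_\ell$ and an anchor layer $\hat z_\ell$:
$$\begin{aligned}\text{upper:}&\quad z_\ell=(G,\,G\setminus G_\ell,\,1),&\hat z_\ell&=(G\setminus G_\ell,\,G\setminus G_\ell,\,1),\\ \text{lower:}&\quad z_\ell=(G_\ell,\,\emptyset,\,0),&\hat z_\ell&=(G_\ell,\,G_\ell,\,0).\end{aligned}$$
Let $I_\ell$ be the interval of layers between the two in the coordinatewise order. These intervals are disjoint. Indeed, $\tau$ reveals the type, and then $\Gamma'$ for upper constraints or $\Gamma$ for lower constraints reveals the group. Let $p(\xi)$ have control prices $\xi$ and layer $(G,\emptyset,0)$.

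**The demand generated by a witness.** Each signal and filler is *active* on an interval of layers, where its mass is a given function of $\xi$:

- Signal $g$ is active when $g\in\Gamma\setminus\Gamma'$, with mass $F^\tau_g(\xi)$.
- A minus-filler of $\ell$ is active on $I_\ell$, with mass equal to its term.
- A plus-filler of $\ell$ is active only at $\hat z_\ell$, with mass equal to its term.

When inactive, such an alternative has mass $\beta'$ if $z$ is above the least layer of its interval, and mass 0 otherwise. Here $\beta'$ is a polynomially bounded integer at least as large as $\beta$ and all terms. These masses are nondecreasing in $\xi$ and in $z$.

Let $\Lambda$ be $\beta'$ times the number of signals and fillers. Control $i$ has mass $M(1-\xi_i)$. A switch has mass $\Lambda$ at price 0 and mass 0 at price 1. The residual receives the rest of $\Omega=M\nu+\Lambda(2|G|+2)$, which is nonnegative.

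To verify Assumption B, it remains to show that the residual is nondecreasing. Raising a switch price releases mass $\Lambda$, which is at least the total gain of the signals and fillers. Within a layer, the residual equals a constant plus the following function of $\xi$:

- Outside all the $I_\ell$, it is $M|\xi|-\sum_{g\in\Gamma\setminus\Gamma'}F^\tau_g$. This is nondecreasing because $M\ge|G|\beta$.
- On $I_\ell\setminus\{\hat z_\ell\}$, it is $c_\ell-\sum_{g\in\Gamma\setminus\Gamma'}F^\tau_g$. Here $\tau=\tau_\ell$ and $\Gamma\setminus\Gamma'\subseteq G_\ell$, so this is the sum of $F^\tau_g$ over the inactive members of $G_\ell$. It is nondecreasing, and it vanishes at $z_\ell$.
- At $\hat z_\ell$, it is zero. No signal is active, and the two families of fillers total $M|\xi|$ up to a constant.

Dividing by $\Omega$ gives a demand satisfying Assumption B. Let $\bar q$ be the demand generated by $\bar F$.

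**The data.** Record $\bar q$ at the zero vector, at $(\mathbf 0,z_\ell)$ and $(\mathbf 1,z_\ell)$ for every $\ell$, and at $(\xi,\hat z_\ell)$ for every $\ell$ and every $\xi$ in a covering set. The number of constraints is bounded, so there are $O(\log\nu)$ observations. Demand on an anchor layer does not depend on the witness. This proves (a).

**Proof of (b).** Let $q$ be admissible. Monotonicity of $F_g$ follows from Assumption B. On each anchor layer $\bar q$ satisfies the hypothesis of Lemma 2, so $q=\bar q$ there.

Take an upper constraint $\ell$, for which $\hat z_\ell\le z_\ell$. We claim that $q_j(\xi,z_\ell)\ge\bar q_j(\xi,z_\ell)$ for every $j\notin G_\ell$. If $j$ is a control or a minus-filler of $\ell$, then
$$q_j(\xi,z_\ell)\ge q_j(\xi,\hat z_\ell)=\bar q_j(\xi,\hat z_\ell)=\bar q_j(\xi,z_\ell).$$
For every other $j\notin G_\ell$, including the residual, $\bar q_j(\cdot,z_\ell)$ is constant. The claim then follows from the observation at $(\mathbf 0,z_\ell)$.

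Adding up gives $\Omega q_{G_\ell}(\xi,z_\ell)\le c_\ell(\xi)$. Since $(G,\emptyset,0)\le z_\ell$, the same bound holds at $p(\xi)$.

For a lower constraint, $z_\ell$ lies below both $\hat z_\ell$ and $(G,\emptyset,0)$. All the inequalities reverse, with the observation at $(\mathbf 1,z_\ell)$ replacing the one at $(\mathbf 0,z_\ell)$. ∎

### S.2.3 Constructing the Probe

**Lemma 4.** *Let $L\in\mathrm{EXP}$. From a string $\omega$, one can construct in polynomial time data with $O(\log|\omega|)$ observations and a probe with $1/\gamma$ polynomially bounded. If $\omega\notin L$, the probe is open. If $\omega\in L$, every admissible demand has $q_{n_0}(p^*)\le s^*_{n_0}$.*

*Proof.* **The machine.** By Chandra, Kozen and Stockmeyer (1981), every language in EXP is recognized by an alternating machine using polynomial space. We may assume that it has one binary tape, that each nonhalting configuration has two successors, and that the initial state is nonhalting. The *accepted* configurations form the smallest set that contains all configurations in an accepting state, all existential ones with an accepted successor, and all universal ones with both successors accepted.

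Encode a configuration by $x\in\{0,1\}^n$, consisting of a code for the state and head position followed by the tape. Use nonzero codes whose first bit is 1 exactly when the state is accepting. Let $x^*$ be the initial configuration on input $\omega$.

A *rule* $r$ has a window $\mathcal W_r$ of coordinates and three patterns $b_{r1},b_{r2},b_{r3}$ on that window. Write $x^{rk}$ for $x$ with its window overwritten by $b_{rk}$. For each nonhalting state, head position and scanned bit, take the window to be the code together with the scanned cell, and let $b_{r1}$ be the current pattern. A universal state gives one rule, in which $b_{r2}$ and $b_{r3}$ describe its two successors. An existential state gives one rule for each successor, with $b_{r2}=b_{r3}$. There are polynomially many rules, say $m\ge2$. Consider the conditions
$$u(x^{r1})\le u(x^{r2})+u(x^{r3})\ \text{ for all }x,r,\qquad u(x)\le0\ \text{ if }x_1=1.\tag{S.3}$$

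By induction, every real solution of (S.3) is nonpositive at accepted configurations. One solution is $u=0$. Another is $u^*$, which equals 1 at configurations that are not accepted and 0 at all other strings. Both vanish at $\mathbf 0$ and $\mathbf 1$.

**The system.** Let $\xi=(x,y)\in\{0,1\}^{n+m}$, and let $y^r$ be the $r$th unit vector. Define $a_0=|x|$ and, for $k=1,2,3$,
$$a_k=|y|+\sum_ry_r\sum_{i\notin\mathcal W_r}x_i,\qquad\sigma_k=(|y|-1)^2+\sum_ry_r\operatorname{dist}(x_{\mathcal W_r},b_{rk}),$$
where dist is Hamming distance. These are integer polynomials of degree at most two. We have $\sigma_k=0$ when $y=y^r$ and $x=x^{rk}$ for some $r$, and $\sigma_k\ge1$ otherwise. We will impose five inequalities on functions $f_0,\dots,f_3$ of $\xi$:
$$f_0-f_1\le\sigma_1,\quad f_2-f_0\le\sigma_2,\quad f_3-f_0\le\sigma_3,\quad f_1-f_2-f_3\le0,\quad f_0\le1-x_1.\tag{S.4}$$
Write each as $\sum_{k\in A}f_k-\sum_{k\in A'}f_k\le\sigma$, and let $H=2+\max\|\sigma\|$.

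The signals are $k^+$ and $k^-$ for $k=0,\dots,3$, and one slack signal for each inequality. The constraints are as follows.

- Each pair $\{k^+,k^-\}$ has a lower and an upper constraint with total $2a_k+1$.
- Each slack signal by itself has a lower constraint with total $H|\xi|$.
- Each inequality has an upper constraint. Its group consists of its slack signal, the $k^+$ with $k\in A$, and the $k^-$ with $k\in A'$. Its total is $\sum_{k\in A\cup A'}a_k+|A'|+\sigma+H|\xi|$.

All totals are simple, by (S.2) and because each $a_k$ has nonnegative coefficients.

**Two witnesses.** For $u\in\{0,u^*\}$, put $f_0(x,y)=u(x)$. For $k\ge1$, put $f_k(x,y^r)=u(x^{rk})$, and put $f_k=0$ when $|y|\ne1$. These functions take values in $\{0,1\}$ and satisfy (S.4). For both values of $\tau$, set
$$F^\tau_{k^+}=a_k+f_k,\qquad F^\tau_{k^-}=a_k+1-f_k.$$
These are nondecreasing, because raising one coordinate either leaves $f_k$ unchanged or raises $a_k$ by at least one.

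For a slack signal, let $F^0=H|\xi|$, and let $F^1$ be $H|\xi|$ plus the slack in its inequality. That slack lies in $[0,H]$, so $F^1$ is nondecreasing and at least $F^0$.

We thus obtain two witnesses, with a polynomial bound $\beta$. They agree at $\xi=\mathbf 0$ and $\xi=\mathbf 1$, where all the $f_k$ vanish. Apply Lemma 3, taking $\bar F$ to be the witness for $u=0$. Define the probe by
$$p^*=p(x^*,\mathbf 0),\qquad s^*=\bar q(p^*),\qquad n_0=0^+,\qquad h_0=0^-,\qquad\gamma=1/\Omega.$$

If $\omega\notin L$, then $u^*(x^*)=1$. At $(x^*,\mathbf 0)$, the second witness differs from the first in $F^0$ only by moving one unit from $0^-$ to $0^+$. By Lemma 3(a), the probe is open.

Suppose instead that $\omega\in L$. Take an admissible demand and the functions $F_g$ of Lemma 3(b). Put $f_k=F_{k^+}-a_k$. The pair constraints give $F_{k^-}=a_k+1-f_k$, and the remaining constraints then give (S.4).

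Both $a_k+f_k$ and $a_k-f_k$ are nondecreasing. Hence $f_k$ is constant along every edge of the cube on which $a_k$ is constant. It follows that $f_0(x,y)=u(x)$ for some function $u$, and that $f_k(x,y^r)$ does not depend on $x_{\mathcal W_r}$ for $k\ge1$. Evaluating (S.4) at the zeros of the $\sigma_k$ yields
$$u(x^{r1})\le f_1(x,y^r)\le f_2(x,y^r)+f_3(x,y^r)\le u(x^{r2})+u(x^{r3}).$$
Together with the last inequality in (S.4), this shows that $u$ solves (S.3). Therefore $u(x^*)\le0$, which says that $q_{n_0}(p^*)\le s^*_{n_0}$. ∎

## S.3 Proofs

### S.3.1 Proof of Proposition 1

Consider a source-to-sink path $(S_1,j_1),\dots,(S_{\bar l},j_{\bar l})$, and let $\rho$ be the step that removes index 0. Define
$$\underline t=\max_{l\le\rho}\{\pi_{j_l}(S_l)-p^b_{j_l}\},\qquad\bar t=\max_m\{\pi_m(S_\rho)-p^b_m\}.$$
Both numbers belong to $\mathcal T$. By (2), the path lies in $\mathcal N_t$ exactly when $\underline t\le t\le\bar t$.

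**From populations to flows.** Fix an individual and drop her index. At node $S$, follow the arc $j$ that maximizes $V_j(\pi_j(S))$, breaking ties in a fixed order. This maximum equals $\max_{k\in S}W(p^k)$. Hence $j$ is her choice at every observed vector in $\mathcal K_j(S)$.

For $l\le\rho$, we have $V_{j_l}(\pi_{j_l}(S_l))\ge W(p^a)\ge V_{j_l}(p^b_{j_l}+B)$. Thus $B\ge\underline t$. Also,
$$W(p^b+\bar t\mathbf 1)\le\max_mV_m(\pi_m(S_\rho))=W(p^a),$$
so $B\le\bar t$. Routing each individual through $\mathcal N_{\underline t}$ gives a solution of (3) with objective at most $E[B_i]$. Routing each through $\mathcal N_{\bar t}$ gives one with objective at least $E[B_i]$.

**From flows to populations.** Every feasible flow is a mixture of paths. It suffices to realize each path in $\mathcal N_t$ by utilities that have the indicated unique choices and have $B$ within any given $\varepsilon>0$ of $t$.

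For each step $l$, require the graph of $V_{j_l}$ to pass through the *knot* $(\pi_{j_l}(S_l),-l)$. For each $m\ne j_\rho$, add a knot $(r_m,-\rho)$. Choose $r_m$ within $\varepsilon$ of $\min\{\pi_m(S_\rho),p^b_m+t\}$, strictly below $\pi_m(S_\rho)$, and strictly above the prices of the knots of $m$ from steps before $\rho$. This is possible because those prices are below $\pi_m(S_\rho)$ and, by (2), at most $p^b_m+t$. Put $r_{j_\rho}=\pi_{j_\rho}(S_\rho)$, which equals the corresponding minimum exactly.

For each alternative, the prices of the knots strictly increase as their heights decrease. Take $V_m$ to be continuous and strictly decreasing through its knots, falling steeply after each one. Specifically, require $V_m(p^k_m)$ to be less than $1/2$ above the height of the first knot at a price of at least $p^k_m$. If there is no such knot, require it to be below $-\bar l$.

Suppose index $k$ is removed at step $l$, and let $m\ne j_l$. Every knot of $m$ with height at least $-l$ has price strictly below $p^k_m$. Hence $V_m(p^k_m)<-l=V_{j_l}(p^k_{j_l})$, and $j_l$ is the unique choice at $p^k$. In particular, $W(p^a)=-\rho$. It follows that $B=\max_m(r_m-p^b_m)$, which is within $\varepsilon$ of $\min\{\bar t,t\}=t$. Convexity of $\Theta_U$ completes the characterization.

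**Size.** Suppose $p^k\le p^{k'}$ and both indices belong to $S$. Any arc from $S$ that removes $k'$ also removes $k$. A reachable node therefore contains a final segment of each chain, and it either contains 0 or does not. This gives at most $\min\{2^{K+1},2(K+1)^w\}$ nodes. Each has at most $J$ outgoing arcs, and $|\mathcal T|\le J(K+1)$. ∎

### S.3.2 Proof of Proposition 2

The data in Section 3.1 are generated by the lists $(2,n_0)$ and $(1,h_0)$, each with mass $1/2$. Let $p^*$ have $(p_1,p_2)=(1,0)$. At $p^*$ these lists give the shares $s^*$ that put mass $1/2$ on each of $2$ and $h_0$. With $\gamma=1/2$ the probe is open, as shown by the admissible demand
$$q_1=\tfrac12(1-p_1),\quad q_2=\tfrac12(1-p_2),\quad q_{n_0}=\tfrac12\max\{p_1,p_2\},\quad q_{h_0}=\tfrac12\min\{p_1,p_2\}$$
on binary prices.

Apply Lemma 1, so that $Z=(2^R+1)/2$. The observation at $(1,1)$ gives $Zq'_{n_0}(P_1)\le1/2$ for every admissible $q'$. Parts (a) and (b) of the lemma then give the stated $\Theta_B$.

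Version 0 in that lemma is here a mixture of lists ending in $o$. For each list, give $o$ the value 0, give the other listed alternatives decreasing values in $(0,1)$, and give unlisted alternatives negative values. This quasilinear population generates the amplified data.

Now take any population satisfying Assumption U, break ties in a fixed order, and hold the new alternatives at their prices in $P_1$. Anyone who chooses $n_0$ at $(1,0)$ or at $(0,1)$ also chooses it at $(1,1)$. Its shares at $(0,1)$ and $(1,1)$ are equal. Thus almost everyone who chooses it at $(1,0)$ also chooses it at $(0,1)$.

Such a person ranks $n_0$ above both alternative 1 and alternative 2 at price zero. She therefore chooses it at $(0,0)$, where its share is zero. Hence $q'_{n_0}(P_1)=0$, and Lemma 1(b) gives $q'_{\mathcal S}(p^b)=0$. Anyone who chooses an unsubsidized alternative at $p^b$ has $B_i=0$. Therefore $\Theta_U=\{0\}$. ∎

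### S.3.3 Proof of Proposition 3

We can pad any problem with unsubsidized alternatives that have price zero and share zero in every observation. This leaves $\Theta_B$ unchanged. In one direction, give them zero demand. In the other, hold their prices at zero and add their demand to that of any original unsubsidized alternative. A quasilinear population can be extended by giving them sufficiently low values.

**Part (i).** Let the data of Lemma 4 have $J_0$ alternatives and $K_0$ observations. Apply Lemma 1 with
$$R=K_0+\lceil3\log_2(1/\gamma)\rceil+\lceil\log_2J_0\rceil.$$
Then $K=K_0+2R=O(\log|\omega|)$, so we can pad to $J=2^K$ in polynomial time. The choice of $R$ gives $Z\ge\gamma2^R\ge J^{1/3}$.

If $\omega\notin L$, the probe is open, and Lemma 1(a) gives $\Theta_B\supseteq[0,1-J^{-1/3}]$. If $\omega\in L$, Lemmas 4 and 1(c) show that the right side in Lemma 1(b) is nonpositive. Hence $\Theta_B=\{0\}$.

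**Part (ii).** Append the observation $\big(p^*,\,s^*+\gamma(\mathbf 1_{n_0}-\mathbf 1_{h_0})\big)$ to the data of Lemma 4. This is a share vector, since $s^*_{h_0}=(|x^*|+1)\gamma$. Denote the resulting data by $(p^k,s^k)_{k\le K}$ and their alternatives by $\mathcal J_0$. They have an admissible demand exactly when $\omega\notin L$.

Add alternatives $\delta_1,\dots,\delta_K$. In new observation $k$, the prices on $\mathcal J_0$ are $p^k$, the price of $\delta_k$ is 1, and the other added alternatives cost 4. The shares are $s^k/K$ on $\mathcal J_0$ and $1-1/K$ on $\delta_k$.

These data come from quasilinear types $(k,j)$ with masses $s^k_j/K$. Type $(k,j)$ values $j$ at 0, each $\delta_l$ with $l\ne k$ at 2, and everything else at $-5$. It chooses $j$ in observation $k$, and it chooses $\delta_l$ in each observation $l\ne k$.

The subsidy lowers the prices of all the $\delta_k$ from 1 to 0, with all prices on $\mathcal J_0$ equal to 1. If $\omega\notin L$, multiply an admissible demand on $\mathcal J_0$ by $1/K$, and give the remaining mass to the cheapest $\delta_k$, with ties broken in a fixed order. This demand fits the new data and has $\theta=1-1/K$.

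For the converse, take any $q$ admissible for the new data. For $p\in\{0,1\}^{\mathcal J_0}$ and $j\in\mathcal J_0$, let $\tilde q_j(p)$ be $K$ times the demand for $j$ when all the $\delta_k$ cost 1. Let $\eta(p)=\sum_j\tilde q_j(p)$. By (S.1), $\eta$ is nonincreasing and $\tilde q(p^k)\le s^k$. Since zero is an observed vector, $\eta\le1$. Thus
$$\theta(q)\ge1-\eta(\mathbf 1)/K\ge1-1/K.$$

Suppose the infimum of $\theta$ equals $1-1/K$. The functions $\tilde q$ are bounded and have a finite domain, so a subsequence along a minimizing sequence converges. Its limit has $\eta(\mathbf 1)=1$, and hence $\eta\equiv1$. The limit is therefore a demand satisfying Assumption B with $\tilde q(p^k)=s^k$ for all $k$. This implies $\omega\notin L$. Padding until $J\ge2^K$ completes the proof. ∎

### S.3.4 Proof of Corollary 1

By the time hierarchy theorem (Hartmanis and Stearns, 1965), some $L\in\mathrm{EXP}$ cannot be decided in time $O(2^{|\omega|})$. For some $d$, both maps in Proposition 3 have output length at most $|\omega|^d$ on all sufficiently long strings. Put $c=1/(2d)$.

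Suppose an algorithm contradicts (i). Testing whether its interval contains $[0,1-J^{-1/3}]$ decides $L$, apart from finitely many problems whose answers can be stored. This takes time $2^{O(\sqrt{|\omega|})}$, which is a contradiction. An algorithm computing $\inf\Theta_B$ gives the same contradiction through Proposition 3(ii).

Since $2^K\le J\le N$, any running time $2^{2^{o(K)}}N^{O(1)}$ is $O(2^{N^c})$. Finally, for $K\le\log_2J$, the linear programs in Proposition 1 have $O(J^3\log J)$ variables and can be solved in polynomial time. ∎
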